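# Frozen Pairs: A Loss Drop That Alternating Gradient Flows Cannot Predict

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Gradient Flows (AGF) attributes every drop in the loss of a two-layer network to the activation of a dormant neuron. Kunin et al. asked whether this description always becomes exact as the initialization scale $\alpha$ vanishes. We show that it does not, already for a quadratic network learning a three-neuron teacher from Gaussian inputs. With positive probability at every width $H\ge3$, and with probability tending to one as $H$ grows, exactly three neurons ever activate, but the loss drops four times. The cause is a *frozen pair*: two nearly cancelling neurons that grow to norm of order $\alpha^{-1/8}$ and later shrink back. While they shrink, the loss rests on a plateau whose level is not a critical value. We determine the whole limiting trajectory, including the time of the extra drop. The failure persists on an open set of tasks, and no change to the output of AGF's cost minimization step removes it.

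## 1 Introduction

Networks trained from small weights often learn in stages. The usual explanation is that gradient flow visits a sequence of saddle points and recruits a new component each time it leaves one [2, 3]. Complete limiting trajectories of this kind are known for diagonal linear networks [4] and for factorizations of diagonal tensors [5].

Kunin et al. [1] turned this explanation into an algorithm for general two-layer networks. In AGF, small *dormant* neurons slowly climb a utility function, and large *active* neurons minimize the loss instantly. The algorithm is exact for diagonal linear networks and has since been applied to group composition [6]. Whether it always describes the vanishing initialization limit is left open in [1, Section 6].

A separate literature studies components that diverge while cancelling each other. They arise because tensors of bounded rank do not form a closed set [7]. They slow down tensor algorithms [8, 9], and they appear as channels to infinity in neural loss landscapes [10]. It is natural to regard them as a technicality for AGF, to be handled by letting cost minimization return a limiting function.

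We show that this repair is insufficient. A diverging pair stores a quantity that the limiting function does not reveal, and that quantity can trigger a loss drop by itself. Our contributions are:

1. We derive an exact identity for any two neurons, which shows that a cancelling pair evolves on the same slow clock as the dormant neurons (Section 2).
2. We determine the limiting trajectory for a three-neuron teacher and prove that its last drop involves no activation (Section 3).
3. We show that the failure survives perturbation of the data and every choice of cost minimization rule, and that the unexplained plateau can occupy nearly all of training (Section 4).

Appendix A compares these results with the closest earlier work.

## 2 Deriving a Third State for Neurons

**Setup and notations.** A neuron $\theta=(w,a)\in\mathbb R^3\times\mathbb R^2$ computes $\phi(\theta)=a\,(w\cdot x)^2$. A network $\Theta=(\theta_1,\dots,\theta_H)$ computes $f=\sum_i\phi(\theta_i)$, which lies in the 12-dimensional space $\mathcal V$ of pairs of quadratic forms. Subscripts on $w$, $a$ and $x$ denote coordinates.

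A *task* is a target $y\in\mathcal V$ together with an inner product on $\mathcal V$. Its loss is $L(f)=\frac12\|y-f\|^2$, written $\mathcal L(\Theta)$ as a function of the weights. When we name only the target, the inner product is $\mathbb E[f(x)\cdot g(x)]$ with $x\sim\mathcal N(0,I_3)$.

Gradient flow $\dot\Theta=-\nabla\mathcal L$ starts at $\alpha\Theta_0$. As in [1], the neurons of $\Theta_0$ are independent, with $w\sim\mathcal N(0,I/6)$ and $a\sim\mathcal N(0,I/4)$. Let $r=y-f$ be the residual and $\mathcal U(\theta;r)=\langle r,\phi(\theta)\rangle$ the *utility*. Each neuron obeys
$$\dot\theta_i=\nabla\mathcal U(\theta_i;r),$$
where the gradient is taken with $r$ fixed.

**The slow clock of AGF.** The utility is cubic. A dormant neuron $\theta_i=\alpha\vartheta_i$ therefore follows $\vartheta_i'=\nabla\mathcal U(\vartheta_i;r)$ in the slow time $\tau=\alpha t$. In the limit $\alpha\to0$, AGF holds $r$ fixed until some $\vartheta_i$ blows up. That neuron activates, cost minimization updates $r$ in zero slow time, and the process repeats.

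**A pair of neurons also accumulates utility.** For two neurons, set
$$X=\tfrac12(\theta_1-\theta_2),\qquad Y=\tfrac12(\theta_1+\theta_2),\qquad \Psi=|X|^2-2|Y|^2,\qquad Z=\Psi Y .$$
Since $\phi$ is a homogeneous cubic, their joint output is
$$g=\phi(\theta_1)+\phi(\theta_2)=2D\phi(X)Y+2\phi(Y).\tag{1}$$

**Proposition 1.** *Along gradient flow, for any task and any width,*
$$\frac{d}{dt}\Psi^4=-48\,\mathcal U(Z;r).\tag{2}$$

*Proof.* Write $U=\mathcal U(\cdot\,;r)$. Since $\nabla U$ is quadratic,
$$\dot X=\nabla^2U(X)Y,\qquad \dot Y=\nabla U(X)+\nabla U(Y).\tag{3}$$
Euler's identity gives $\frac d{dt}|X|^2=4\nabla U(X)\cdot Y$ and $\frac d{dt}2|Y|^2=4\nabla U(X)\cdot Y+12U(Y)$. Hence $\dot\Psi=-12U(Y)$. Multiply by $4\Psi^3$. ∎

We call the pair *frozen* when its size $R=\max(|\theta_1|,|\theta_2|)$ is large and $g$ is bounded. Up to a sign symmetry, a frozen pair has $\Psi\sim R^2$ and $Z=O(1)$ (Lemma 8). By (2), $R^8$ then changes at a bounded rate. A pair that grows steadily through a plateau of length $1/\alpha$ thus needs a time of the same order to shrink again.

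## 3 A Setting Where AGF and Gradient Flow Provably Separate

Fix $\delta>0$ sufficiently small, then $\beta>0$ sufficiently small, then $\gamma\in(0,\beta/4)$ sufficiently small. These choices do not depend on the width. The target is
$$y^\star(x)=\big(x_1^2+\gamma x_2^2-\beta x_3^2,\ \ 2\delta x_1x_2\big).$$
It is computed by three neurons with the linearly independent features $x_1\pm\sqrt\gamma\,x_2$ and $x_3$.

**Cost minimization.** Define
$$A=1-\tfrac{\beta-\gamma}3,\qquad A'=1+\tfrac\gamma4,\qquad p=\tfrac{2\beta-8\gamma}3,\qquad q=\tfrac{8\beta-2\gamma}3 .$$
The flow will visit the functions $f_k$ below. We write $r_k=y^\star-f_k$, $\ell_k=L(f_k)$ and $U_k=\mathcal U(\cdot\,;r_k)$. The utilities follow from $\mathbb E[(x^\top Mx)(x^\top Nx)]=2\operatorname{tr}MN+\operatorname{tr}M\operatorname{tr}N$ for symmetric $M,N$.

| $k$ | $f_k$ | $U_k(w,a)$ |
|---|---|---|
| 0 | $0$ | $4\delta a_2w_1w_2+a_1\big(3Aw_1^2+(A-p)w_2^2+(A-q)w_3^2\big)$ |
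| 1 | $(Ax_1^2,\ 0)$ | $4\delta a_2w_1w_2-a_1(pw_2^2+qw_3^2)$ |
| 2 | $(Ax_1^2,\ 2\delta x_1x_2)$ | $-a_1(pw_2^2+qw_3^2)$ |
| 3 | $\big(A'x_1^2-(\beta-\frac\gamma4)x_3^2,\ 2\delta x_1x_2\big)$ | $\frac52\gamma\,a_1w_2^2$ |
| 4 | $y^\star$ | $0$ |

The mechanism is visible in the coefficient of $x_2^2$. Two neurons with features $x_1\pm\varepsilon x_2$ can compute $(Ax_1^2+A\varepsilon^2x_2^2,\ 2\delta x_1x_2)$, with weights that diverge as $\varepsilon\to0$. While $x_3^2$ is unlearned, its correlation with $x_2^2$ makes the residual favor a negative coefficient. This drives $\varepsilon$ to zero, and the pair freezes. Once $x_3^2$ is learned, the residual favors a positive coefficient, and the pair starts to shrink.

**Utility maximization.** For $k\le2$, let $U_k^*$ be the maximum of $U_k$ on the unit sphere, and let
$$\mathcal C_k=\{\theta: U_k(\theta)>\tfrac12U_k^*|\theta|^3\}.$$
Start the $\vartheta_i$ at $\Theta_0$ at time $\tau_0=0$. From time $\tau_k$, the remaining dormant neurons follow $\vartheta'=\nabla U_k(\vartheta)$ until the first blow-up time $\tau_{k+1}$.

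We call $\Theta_0$ *regular* if, for $k=0,1,2$, this time is finite, exactly one neuron blows up, and that neuron enters $\mathcal C_k$. We label it neuron $k+1$. After $\tau_3$ the other neurons follow $\nabla U_3$. Let $\tau_{\rm act}\le\infty$ be their first blow-up time.

**Lemma 2.** *The regular initializations form an open set. Its probability is positive for every $H\ge3$ and tends to $1$ as $H\to\infty$. This also holds for $\gamma=0$.*

On plateaus 2 and 3, the right side of (2) will converge to
$$s_2=\tfrac{81}2\,\delta^2Ap>0\qquad\text{and}\qquad s_3=-\tfrac{405}4\,\delta^2A'\gamma<0,$$
respectively. What the pair stores on plateau 2 is therefore used up at time
$$\tau_4=\tau_3+\frac{s_2}{|s_3|}(\tau_3-\tau_2)=\tau_3+\frac{2Ap}{5A'\gamma}(\tau_3-\tau_2).\tag{4}$$
However wide the network is, no dormant neuron activates first.

**Lemma 3.** *Every regular initialization has $\tau_4<\tau_{\rm act}$.*

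**Gradient flow in action: three activations, four drops.** Set $\tau_5=\infty$.

**Theorem 4.** *Let $H\ge3$ and let $\Theta_0$ be regular. The following hold, with limits taken as $\alpha\to0$.*

1. *For $k=0,\dots,4$, the function at time $\tau/\alpha$ converges to $f_k$, locally uniformly in $\tau\in(\tau_k,\tau_{k+1})$.*
2. *For $k\le2$ and $\tau\in(\tau_k,\tau_{k+1})$, neurons $1,\dots,k$ are bounded away from zero and all others are $O(\alpha)$. For each $\tau>\tau_3$, the same holds with $k=3$, uniformly over all $t\ge\tau/\alpha$.*
3. *For $i=1,2$,*
$$\alpha\,|\theta_i(\tau/\alpha)|^8\longrightarrow\begin{cases}s_2(\tau-\tau_2),&\tau_2<\tau\le\tau_3,\\ |s_3|(\tau_4-\tau),&\tau_3\le\tau<\tau_4.\end{cases}$$
*For $\tau>\tau_4$, all weights are $O(1)$.*
4. *The loss $\mathcal L$ has no critical value in $(0,2\ell_3]$.*

At $\tau_4$ the loss falls from $\ell_3=\frac54\gamma^2$ to zero, although no neuron activates or returns to dormancy. By part 4, there is no saddle at the level of the preceding plateau.

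## 4 The Separation Is Robust

**Changing the cost minimization rule does not help.** The best two-neuron loss $\ell_2$ is not attained, so AGF needs some convention at its second step. The next statement covers all conventions for the function it returns.

**Corollary 5.** *Let $\Theta_0$ be regular. Keep AGF's utility maximization, and let an arbitrary rule choose the new function at each activation. The resulting trajectory differs from the limit of gradient flow on a nonempty open interval.*

*Proof.* To agree with Theorem 4 up to $\tau_4$, the rule must return $f_1,f_2,f_3$ at $\tau_1,\tau_2,\tau_3$. It then holds $f_3$ on $(\tau_4,\tau_{\rm act})$, which is nonempty by Lemma 3. Gradient flow converges to $y^\star$ on that interval. ∎

When $H=3$, no dormant neuron remains after $\tau_3$, and all regular initializations give the same function $f_3$. Their waiting times (4) still differ. Any exact algorithm therefore needs more state than the current function and the dormant neurons.

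**The unexplained plateau can dominate training.** Fix an initialization that is regular for $\gamma=0$. It stays regular for small $\gamma$, and $\tau_2,\tau_3$ depend continuously on $\gamma$ (Appendix B). By (4), $\tau_4/\tau_3$ is of order $1/\gamma$. The fraction of training time spent after the last activation tends to one as $\gamma\to0$.

**Perturbing the data does not help.**

**Theorem 6.** *Fix $H\ge3$ and a compact set $\mathcal K$ of regular initializations. There is an open neighborhood of the task $y^\star$, in the space of all targets and inner products, on which Theorem 4 and Corollary 5 hold for every $\Theta_0\in\mathcal K$. The quantities $f_k$, $\tau_k$ and $s_k$ vary continuously with the task.*

In particular, the conclusions apply to generic nearby teachers. They also apply, with high probability, to the empirical loss on a sufficiently large sample.

## 5 Discussion, Limitations, and Future Work

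The convergence theorem of [1] does not extend to all two-layer networks, even with a smooth homogeneous activation, a realizable generic target and large width. In our example the correction is explicit. Give the frozen pair a counter $\alpha\Psi^4$, evolve it by (2), and release the pair when the counter reaches zero.

We have not proved that this amended algorithm is exact in general. Larger clusters of neurons may need further counters. Our constants are not explicit, and the extra drop, although it removes all of the remaining loss, is small compared with the initial loss. We take $\alpha\to0$ at fixed width, and we do not treat gradient descent with a fixed step size.

## References

[1] D. Kunin, G. L. Marchetti, F. Chen, D. Karkada, J. B. Simon, M. R. DeWeese, S. Ganguli, N. Miolane. Alternating gradient flows: a theory of feature learning in two-layer neural networks. NeurIPS, 2025.

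[2] A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.

[3] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.

[4] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. NeurIPS, 2023.

[5] D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.

[6] G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, N. Miolane. Sequential group composition: a window into the mechanics of deep learning. arXiv:2602.03655.

[7] V. de Silva, L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. SIAM J. Matrix Anal. Appl., 2008.

[8] B. C. Mitchell, D. S. Burdick. Slowly converging PARAFAC sequences: swamps and two-factor degeneracies. J. Chemometrics, 1994.

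[9] P. Paatero. Construction and analysis of degenerate PARAFAC models. J. Chemometrics, 2000.

[10] F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner, J. Brea. Flat channels to infinity in neural loss landscapes. NeurIPS, 2025.

[11] S.-C. Lau. Divergence of learning dynamics and compactification on quiver moduli. arXiv:2612.22491.

[12] N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.

[13] A. Kumar, J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. JMLR, 2025.

[14] A. Kumar, J. Haupt. Learning neural networks by neuron pursuit. arXiv:2509.12154.

[15] K. Kurdyka, P. Orro, S. Simon. Semialgebraic Sard theorem for generalized critical values. J. Differential Geom., 2000.

## A Additional Related Work

**Diverging components.** The geometry of a cancelling pair is classical [7], and temporary degeneracies of tensor algorithms are known as swamps [8, 9]. Martinelli et al. [10] expand the loss along such channels and find experimentally that training enters them. Razin and Cohen [12] and Lau [11] prove that weights can diverge under gradient flow.

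The closest work is by Yarotsky et al. [5]. They show that a real Fourier block of modular addition has no best rank-two approximation, and they conjecture cascades in which a new component activates at each stage. Our new ingredients are the return of the pair from infinity, the drop without activation that follows, and its exact timing from random initialization.

**Proof techniques.** Passing to a limiting orbit that leaves the origin is an idea from [3, 13]. Alignment of small neurons near later saddles is studied in [14]. Our counter resembles the integrated gradients of [4]. Lower bounds on $|\Theta||\nabla\mathcal L|$ are the standard way to control critical behavior at infinity [15].

## B Complete Proofs for Utility Maximization

Let $U$ be a homogeneous cubic, let $\vartheta'=\nabla U(\vartheta)$, and put $\bar U=U(\vartheta/|\vartheta|)$. The direction of $\vartheta$ follows gradient ascent on the sphere, in the time $\int|\vartheta|\,d\tau$. Hence $\bar U$ is nondecreasing. Also
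$$(1/|\vartheta|)'=-3\bar U.\tag{5}$$
If $\vartheta$ blows up, then $\int|\vartheta|\,d\tau=\infty$, so its direction approaches the critical set at a positive critical value. A neuron in $\mathcal C_k$ stays there under $\nabla U_k$ and blows up within time $2/(3U_k^*|\vartheta|)$.

For $U=a_1(3w_1^2+w_2^2+w_3^2)$, the positive critical values on the sphere are the maximum and one third of it. The maximizers $\theta^\pm=(\pm\sqrt{2/3}\,\mathbf e_1,\sqrt{1/3}\,\mathbf e_1)$ are nondegenerate. They are also critical for $U_0$. For small $\delta,\beta,\gamma$ they are thus the only critical directions of $U_0$ in the closure of $\mathcal C_0$.

### B.1 Proof of Lemma 2

*Openness and positivity.* The bound on the remaining lifetime in $\mathcal C_k$ shows that the blow-up time is continuous, in the utility and the starting point, at any orbit that enters $\mathcal C_k$. Surviving past a given time is an open condition. Hence regularity is open, $\tau_1,\tau_2,\tau_3$ are continuous, and $\tau_{\rm act}$ is lower semicontinuous, jointly in $\Theta_0$ and the utilities.

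For an example, take one neuron in $\mathcal C_0$, a sufficiently small one in $\mathcal C_1$, a much smaller one in $\mathcal C_2$, and set the rest to zero.

*Ties have probability zero.* Suppose the first tie occurs at $\tau_k$ and involves neuron $j$. Deleting neuron $j$ does not change $\tau_1,\dots,\tau_k$, so we may condition on the other neurons and treat these times as fixed. The blow-up time is homogeneous of degree $-1$, so each of its finite level sets is null. The flow up to $\tau_{k-1}$ is a local diffeomorphism, so the starting point of neuron $j$ lies in a null set.

*Large width.* Regularity is invariant under scaling, so divide $\Theta_0$ by $\sqrt{2\log H}$. Gaussian tail bounds give two facts with probability tending to one. All neurons have norm at most $0.51$. Each of any fixed finite family of nonempty open subsets of the ball of radius $1/\sqrt6$ contains a neuron. We work on this event.

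*First activation.* A neuron near $0.405\,\theta^+$ gives $\tau_1\le5/(6U_0^*)$. Up to that time, a neuron that has not entered $\mathcal C_0$ has $1/|\vartheta|\ge1/0.51-5/4>1/2$, by (5). So every neuron that reaches norm $2$ is in $\mathcal C_0$ by then, including the one that blows up.

Growing from norm $2$ to norm $M$ takes spherical time at least $\log(M/2)/(3U_0^*)$. Therefore, for each $\eta>0$ there is an $M$, uniform in small $\beta,\gamma$, such that every neuron of norm above $M$ at $\tau_1$ has direction within $\eta$ of $\theta^\pm$.

*Finiteness.* A sufficiently small neuron well inside $\mathcal C_1$ is still there at $\tau_1$, with comparable norm. Hence $\tau_2-\tau_1\le\Delta$ for a constant $\Delta$ that is independent of $H$ and of small $\beta,\gamma$. A smaller neuron in $\mathcal C_2$ gives $\tau_3<\infty$ in the same way.

*Second activation.* Consider the neuron that blows up at $\tau_2$. Suppose first that its direction at $\tau_1$ is within $\eta$ of $\theta^\pm$, and rescale it to norm one. The flow of $U_1$ conserves
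$$K_1=w_1^2-a_2^2,\qquad K_2=2a_1^2+a_2^2-w_2^2-w_3^2,$$
both of which equal $\frac23+O(\eta)$. Also $a_1$ is nonincreasing. While $a_2^2\le\frac12$, conservation of $K_2$ keeps $a_1>0$, so
$$|\vartheta|^2=K_1-K_2+3a_1^2+3a_2^2\le3 .$$
The neuron must therefore reach $a_2^2=\frac12$. At that moment $|a_2w_1|\ge|\vartheta|^2/6$, and $\bar U_1\ge-O(\eta)$ by monotonicity.

For $\beta=\gamma=0$ we have $U_1=4\delta a_2w_1w_2$, whose only positive critical value is its maximum. The compact set $\{|\theta|=1,\ |a_2w_1|\ge\frac16,\ U_1\ge0\}$ contains no critical point of value zero. Every orbit from it therefore enters $\mathcal C_1$. By compactness, our neuron enters $\mathcal C_1$ if $\eta$ and $\beta$ are small. Fix such an $\eta$ and the corresponding $M$.

In the remaining case the neuron has norm at most $M$ at $\tau_1$. All critical values of $U_1$ outside $\mathcal C_1$ are at most some $\omega(\beta)>0$ that tends to zero with $\beta$. By (5), blowing up without entering $\mathcal C_1$ takes time at least $1/(3M\omega(\beta))$. This exceeds $\Delta$ for small $\beta$.

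*Third activation.* Almost surely every neuron has $w_3\ne0$, and all three flows preserve this. Blow-up under $U_2$ forces $\int a_1\,d\tau\to-\infty$. Since $q>p$, it follows that $w_2/w_3\to0$. The positive critical directions of $U_2$ have $w\parallel\mathbf e_2$ or $w\parallel\mathbf e_3$, and the latter are the maximizers. So the neuron enters $\mathcal C_2$. ∎

### B.2 Proof of Lemma 3

Take a neuron that is still dormant at $\tau_3$, and put $z=w_2^2$. After $\tau_3$, in the time $\sigma=\frac52\gamma(\tau-\tau_3)$, it obeys
$$\frac{da_1}{d\sigma}=z,\qquad \frac{dz}{d\sigma}=4a_1z,$$
and its other coordinates are constant.

Now run its history on $[\tau_2,\tau_3]$ backward, in the time $\sigma=p(\tau_3-\tau)$. This gives a bounded curve $(\tilde a,\tilde z)$ with the same initial value and
$$\frac{d\tilde a}{d\sigma}=\tilde z+\frac qp w_3^2\ge\tilde z,\qquad \frac{d\tilde z}{d\sigma}=4\tilde a\tilde z .$$
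The system is cooperative on $\{z\ge0\}$. The comparison principle gives $a_1\le\tilde a$ and $z\le\tilde z$ for $\sigma\le p(\tau_3-\tau_2)$. Since $a_1$ is nondecreasing, the neuron stays bounded on that interval. By (4), $\tau_4$ corresponds to $\sigma=(A/A')\,p(\tau_3-\tau_2)$, and $A<A'$. ∎

## C Tools for Cost Minimization

Asymptotic notation refers to $\alpha\to0$ with the task and $\Theta_0$ fixed. It suffices to prove each claim along a subsequence of any sequence $\alpha\to0$, and we pass to subsequences freely. We use three standard facts.

- **(F1)** Each neuron conserves its imbalance $|w|^2-2|a|^2=O(\alpha^2)$. In particular, a neuron with bounded output has bounded weights.
- **(F2)** $\int_0^\infty|\dot\Theta|^2dt=O(1)$, so $|\Theta(t)-\Theta(s)|=O(\sqrt{|t-s|})$.
- **(F3)** $|\dot\theta_i|\le C\|r\||\theta_i|^2$ and $\|r\|=O(1)$. A neuron of size $O(\alpha)$ thus moves by $o(\alpha)$ in time $o(1/\alpha)$.

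Let $\Sigma_k\subset\mathcal V$ be the closure of the set of $k$-neuron functions.

### C.1 Passing through noncritical levels

The group $G=GL_3\times GL_2$ acts linearly on neurons and compatibly on $\mathcal V$. It preserves each $\Sigma_k$. Let $\mathfrak g$ be its Lie algebra, and define
$$\mu(f)=\max\{\langle y-f,\xi f\rangle:\ \xi\in\mathfrak g,\ \|\xi\|_{\rm op}\le1\}.$$
This function is continuous in $f$ and in the task. It vanishes exactly when $f$ is critical for $L$ on its orbit. In particular, it vanishes at any minimizer of $L$ on $\Sigma_k$. Since $\langle r,\xi f\rangle=-\nabla\mathcal L\cdot\xi\Theta$,
$$|\Theta|\,|\nabla\mathcal L(\Theta)|\ge\mu(f).$$
Wherever $\mu>0$, gradient flow therefore satisfies
$$\Big|\frac d{dt}\log|\Theta|\Big|\le\frac{-\dot L}{\mu},\qquad -\dot L\ge\frac{\mu^2}{|\Theta|^2}.\tag{6}$$

**Lemma 7.** *Suppose $\mu$ has no zero on $\Sigma_k\cap\{l\le L\le l'\}$. Suppose that at time $t_*$ we have $L\le l'$, $|\Theta|^2=o(1/\alpha)$, and $\theta_i=O(\alpha)$ for $i>k$. Then the loss is at most $l$ after a further time $O(|\Theta(t_*)|^2)$. Until it reaches that level, $|\Theta|=O(|\Theta(t_*)|)$.*

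*Proof.* On intervals of this length, (F3) keeps $f$ within $o(1)$ of $\Sigma_k$. By compactness, $\mu$ is bounded below by a positive constant while $L\ge l$. The first inequality in (6) bounds the norm, and the second then bounds the time. ∎

### C.2 The limit of a frozen pair

Identify vectors in $\mathbb R^3$ with linear forms, and let
$$\mathcal T=\{a\,e^2+2b\,em:\ a,b\in\mathbb R^2,\ e,m\in\mathbb R^3,\ |e|=|b|=1,\ m\perp e\}.$$
This closed set consists of all derivatives $D\phi(X)Y$, so $\mathcal T\subset\Sigma_2$.

Call an element of $\mathcal T$ *nondegenerate* if its two outputs are linearly independent. These elements form one $G$-orbit, a smooth 7-dimensional manifold, and each determines $e$ and $b$ up to sign. None is a two-neuron function, because $\operatorname{span}(e^2,em)$ contains only one square up to scale.

For nondegenerate $g_*$, put $\bar X=(\sqrt{2/3}\,e,\sqrt{1/3}\,b)$. The kernel of $D\phi(\bar X)$ is spanned by $(\bar X_w,-2\bar X_a)$. Hence there is a unique $Z_*$ with
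$$2D\phi(\bar X)Z_*=g_*,\qquad \bar X_w\cdot Z_{*w}=2\bar X_a\cdot Z_{*a}.\tag{7}$$
Changing the sign of $e$ or $b$ changes only the sign of $Z_{*w}$. So $\nu(g_*)=\phi(Z_*)$ is well defined and continuous.

For $g_*=(Ax_1^2,2\delta x_1x_2)$, the solution is $Z_{*a}=\frac34A\,\mathbf e_1$ and $Z_{*w}=\frac{3\delta}{2\sqrt2}\mathbf e_2$. Thus
$$\nu(g_*)=\tfrac{27}{32}A\delta^2\,(x_2^2,0).\tag{8}$$

**Lemma 8.** *Consider a sequence of pairs with $R\to\infty$, imbalances $o(1/R)$ and bounded output $g$. After possibly negating the input weights of the second neuron,*
$$Y=O(R^{-2}),\qquad Z=O(1),\qquad g=2D\phi(X/|X|)Z+o(1).$$
*In particular, $\operatorname{dist}(g,\mathcal T)\to0$. If $g$ converges to a nondegenerate $g_*$, then $\phi(Z)\to\nu(g_*)$, and $X/|X|\to\bar X$ up to the signs of $e$ and $b$.*

*Proof.* Any limit of $(\theta_1,\theta_2)/R$ is a pair of balanced nonzero neurons with opposite outputs. Their output weights are opposite, and their input weights agree up to sign. After the sign change, $Y=o(R)$.

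The two imbalances differ by $4(X_w\cdot Y_w-2X_a\cdot Y_a)=o(1/R)$. Together with (1) and the injectivity of the system (7), this gives $|X|^2|Y|\le C(1+|Y|^3)$. Since $Y=o(|X|)$, we get $Y=O(R^{-2})$. The expansion of $g$ follows from (1). Every limit of $(X/|X|,Z)$ solves (7), which proves the last claim. ∎

Applying the lemma to exactly balanced neurons shows that $\Sigma_2$ is the union of $\mathcal T$ and the two-neuron functions.

Along gradient flow, (F1) and (F2) give the imbalance hypothesis for $t=O(1/\alpha)$. Negating input weights is a symmetry of the flow. By continuity, one sign choice serves for as long as $R$ stays large and $g$ stays bounded.

### C.3 Activating a neuron

Say that the flow *arrives at plateau $k$* if there are times $t_k$ such that
$$\alpha t_k\to\tau_k,\qquad L(f(t_k))\le\ell_k+o(1),\qquad \theta_i(t_k)/\alpha\to\vartheta_i(\tau_k)\quad(i>k).$$
It arrives at plateau $0$ with $t_0=0$.

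**Lemma 9.** *Let $k\le2$. Suppose that, for all tasks near a base task, $f_k$ is the unique minimizer of $L$ on $\Sigma_k$. Suppose that at the base task $U_k^*/2$ is a positive regular value of $U_k$ on the sphere. Then there are $\rho,c>0$ such that the following hold for all nearby tasks, whenever $\Theta_0$ is regular and the flow arrives at plateau $k$.*

1. *For $\tau\in(\tau_k,\tau_{k+1})$, we have $f\to f_k$ uniformly on $[t_k,\tau/\alpha]$. On this interval the rescaled neurons $i>k$ converge to the $\vartheta_i$.*
2. *The first time $t'>t_k$ with $|\theta_{k+1}|=\rho$ satisfies $\alpha t'\to\tau_{k+1}$. At that time $L\le\ell_k-c\rho^3/3+o(1)$, and $\theta_i/\alpha\to\vartheta_i(\tau_{k+1})$ for $i>k+1$.*
3. *On an interval of length of order $1/\alpha$ ending at $t'$, we have $\theta_{k+1}\in\mathcal C_k$ and $\frac d{dt}|\theta_{k+1}|\ge c|\theta_{k+1}|^2$.*

*Proof.* Choose $\varepsilon,c>0$ with the following property. Whenever $\|f-f_k\|\le\varepsilon$, the field $\nabla\mathcal U(\cdot\,;y-f)$ points into $\mathcal C_k$ along its boundary, and its radial component in $\mathcal C_k$ is at least $c|\theta|^2$.

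By uniqueness of the minimizer, choose $\rho$ so that $L(f)\le\ell_k+\rho$ and $\operatorname{dist}(f,\Sigma_k)\le\rho$ imply $\|f-f_k\|\le\varepsilon$. Shrink $\rho$ so that $|\theta|\le\rho$ implies $\|\phi(\theta)\|\le\rho/2$. By compactness, these choices can be made uniformly over nearby tasks.

While the neurons $i>k$ are $O(\alpha)$, the function is within $o(1)$ of $\Sigma_k$ and has loss at most $\ell_k+o(1)$. So it converges to $f_k$. Continuous dependence for the rescaled equations shows that these neurons track the $\vartheta_i$, and hence remain $O(\alpha)$ up to any $\tau<\tau_{k+1}$. This proves part 1.

Now take $\tau$ close to $\tau_{k+1}$, so that $\vartheta_{k+1}(\tau)$ lies in $\mathcal C_k$ and has large norm $M$. Until $t'$ we have $\|f-f_k\|\le\varepsilon$, provided the other dormant neurons remain $O(\alpha)$. So $\theta_{k+1}$ stays in $\mathcal C_k$, obeys the growth inequality, and reaches norm $\rho$ within slow time $1/(cM)+o(1)$. By (F3), the other dormant neurons move by only $O(\alpha/M)$ in that time.

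Letting $\tau\uparrow\tau_{k+1}$ gives the limits in part 2, and part 3 follows. Finally, the loss decreases by at least
$$\int\Big(\frac d{dt}|\theta_{k+1}|\Big)^2dt\ge c\int_{O(\alpha)}^\rho u^2\,du=\frac{c\rho^3}3-o(1).\qquad∎$$

### C.4 Following a single neuron out of the origin

Let $E\subset\mathcal V$ be a subspace, and let $P$ be the orthogonal projection onto $E^\perp$. Put $U=\mathcal U(\cdot\,;Py)$, with spherical maximum $U^*>0$ and cone $\mathcal C$ defined as before.

Given $\rho,c>0$, an *escape orbit* is a solution on $\mathbb R$ of the gradient flow of $\frac12\|P(y-\phi(\theta))\|^2$ with $|\theta(0)|=\rho$ which, for $t\le0$, lies in $\overline{\mathcal C}$ and satisfies $\frac d{dt}|\theta|\ge c|\theta|^2$.

**Lemma 10.** *Suppose $Py=Ph$ for a one-neuron function $h$. Suppose the only critical directions of $U$ in $\overline{\mathcal C}$ are nondegenerate global maximizers, whose outputs are positive multiples of $h$. Then for each $\eta>0$ there is a $T$ such that, for all nearby tasks and subspaces, every escape orbit has $\|\phi(\theta(t))-h\|<\eta$ on $[T,T+1]$.*

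*Proof.* Start with the given task and subspace. The vector field is $\nabla U-\nabla\frac12\|P\phi\|^2$. Its second term has degree five. That term is radial at each maximizer, since there $P\phi$ is a multiple of $Py$.

Put $D=U^*-U(\theta/|\theta|)$. In $\overline{\mathcal C}$, the distance of the direction from the maximizers and the norm of the spherical gradient are both comparable to $\sqrt D$. Hence, for $t\le0$,
$$\dot D\le-c'|\theta|D+C|\theta|^4D .$$
As $t\to-\infty$ we have $|\theta|\to0$. Since $\frac d{dt}\log|\theta|=O(|\theta|)$, this forces $\int_{-\infty}^0|\theta|\,dt=\infty$. As $D$ is bounded, it must vanish identically.

The orbit is therefore the one through $\rho$ times a maximizer. On that ray $\phi(\theta)=uh$ with $u>0$, and $\dot\theta=(1-u)\nabla U(\theta)$. So $u\to1$.

For converging tasks and subspaces, escape orbits have subsequences that converge locally uniformly to an escape orbit of the limit. This gives the claim for nearby tasks and subspaces. ∎

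## D Complete Proofs for the Trajectory

We use three base tasks:
$$y^{(1)}=(x_1^2,0),\qquad y^{(2)}=(x_1^2,2\delta x_1x_2),\qquad y^{(3)}=y^{(2)}+h,\quad h=(-\beta x_3^2,0).$$
The $k$th drop is analyzed for all tasks in a neighborhood of $y^{(k)}$. We choose $\delta$, $\beta$ and $\gamma$ in turn, so that each task lies in the preceding neighborhoods. None of these neighborhoods depends on $H$ or $\Theta_0$.

We will use one consequence of the implicit function theorem.

**(N)** Let $\mathcal N$ be a smooth submanifold through a base target. For each sufficiently small $\bar\ell>0$ and all sufficiently close tasks, $L|_{\mathcal N}$ has exactly one critical point with $L\le\bar\ell$. It is the minimizer, and it depends continuously on the task.

### D.1 The first drop

The set $\Sigma_1\setminus\{0\}$ is a single orbit. By (N) at $y^{(1)}$, the function $\mu$ has exactly one zero $f_1$ on $\Sigma_1\cap\{L\le\bar\ell_1\}$, and $f_1$ is the unique minimizer on $\Sigma_1$.

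Lemma 9 applies with $k=0$. Any limit of $\theta_1(t'+\cdot)$ is an escape orbit with $E=0$. Lemma 10, with $y^{(1)}$ in the role of $h$, shows that $L\le\bar\ell_1$ at a time $t'+T$. By Lemma 7, for each $\eta>0$ the loss reaches $\ell_1+\eta$ after a further time $O(1)$. Letting $\eta\to0$ slowly with $\alpha$ and using (F3), we see that the flow arrives at plateau 1.

For $y^\star$, the residual of the tabulated $f_1$ is orthogonal to $\mathfrak gf_1$, which is spanned by $(0,x_1^2)$ and the $(x_1x_j,0)$. So the two definitions of $f_1$ agree. This remains true when $\beta$ or $\gamma$ is zero.

### D.2 The second drop freezes the pair

**Lemma 11.** *For small $\delta$ and the task $y^{(2)}$, the function $\mu$ has no zero on $\Sigma_2\cap\{0<L<2\delta^2\}$.*

*Proof.* Let $f\in\Sigma_2$ have $\mu(f)=0$ and $L(f)<2\delta^2$. We show that $L(f)=0$.

The outputs of $f$ are linearly independent. Indeed, if $v\cdot f=0$ for a unit vector $v\in\mathbb R^2$, then $2L\ge3v_1^2+4\delta^2v_2^2\ge4\delta^2$.

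*Case 1: $f$ is a two-neuron function.* Let $n$ be a unit normal to its two input weights. The space $\mathfrak gf$ contains all pairs of quadratic forms in the two features, so $f$ is the projection of $y^{(2)}$ onto those pairs. Projecting $x^\top Mx$ onto such forms leaves squared error $4|Mn|^2-\frac32(n^\top Mn)^2$. Hence
$$2L=4n_1^2-\tfrac32n_1^4+4\delta^2(n_1^2+n_2^2)-6\delta^2n_1^2n_2^2 .$$
Criticality under rotations makes $n$ critical for this expression on the sphere.

If $n_3=0$, the value is at least $4\delta^2$, which is excluded. So $(n_1,n_2)$ are local coordinates. The derivative with respect to $n_1^2$ is positive, which forces $n_1=0$. The derivative with respect to $n_2^2$ is then positive, which forces $n_2=0$. Thus $L=0$.

*Case 2: $f\in\mathcal T$.* Choose an orthonormal frame $(e,m,n)$ such that the outputs of $f$ span $\operatorname{span}(e^2,em)$. Criticality under $GL_2$ makes each output the projection of its target onto this plane. Let $u$ and $v$ be the coordinate vectors of $\mathbf e_1$ and $\mathbf e_2$ in the frame. Then $2L=3+4\delta^2-\mathcal E$, where
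$$\mathcal E=\tfrac13(2u_1^2+1)^2+4u_1^2u_2^2+\delta^2\Big[\tfrac{16}3u_1^2v_1^2+4(u_1v_2+u_2v_1)^2\Big].$$
The frame is critical for $\mathcal E$, and $\mathcal E>3$.

Put $z=1-u_1^2$. The first two terms of $\mathcal E$ sum to $3-\frac83z^2-4(1-z)u_3^2$. Therefore
$$\tfrac83z^2+4(1-z)u_3^2<C\delta^2(v_1^2+v_2^2).$$
It follows that $(v_1,v_2)\ne0$, $z=O(\delta)$ and $u_3=O(\delta)(|v_1|+|v_2|)$. From $u\cdot v=0$ we get $|v_1|=O(\sqrt\delta)|v_2|$, so $v_2\neq0$.

Taking $u_1>0$, we obtain
$$\mathcal E_u:=\frac{\partial\mathcal E}{\partial(u_1,u_2)}=(8,0)+O(\sqrt\delta),\qquad \mathcal E_v:=\frac{\partial\mathcal E}{\partial(v_1,v_2)}=8\delta^2v_2\big[(0,1)+O(\sqrt\delta)\big].$$
These vectors are linearly independent. Rotating $e$ or $m$ toward $n$ gives $u_3\mathcal E_u+v_3\mathcal E_v=0$, so $u_3=v_3=0$. Then
$$2L=\tfrac83z^2+\tfrac{32}3\delta^2z(1-z),$$
which has positive derivative on $[0,\frac12]$. Criticality under rotations of the $(e,m)$ plane forces $z=0$. ∎

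Let $\mathcal M$ be the set of functions in $\mathcal V$ that depend on only two linear forms. Near $y^{(2)}$ it is a smooth 8-dimensional manifold containing $\Sigma_2$. At each two-neuron function there, $\mathfrak gf=T_f\mathcal M$, as one checks at the representative $(x_1^2,x_2^2)$ of their common orbit.

Apply (N) to $\mathcal T$ and to $\mathcal M$, with a common threshold $\bar\ell_2$. Let $f_2$ be the critical point on $\mathcal T$. From now on, we consider only tasks that satisfy the open condition
$$\text{the critical point on }\mathcal M\text{ lies outside }\Sigma_2.\tag{9}$$
Then $f_2$ is the only zero of $\mu$ on $\Sigma_2\cap\{L\le\bar\ell_2\}$. It is therefore the unique minimizer on $\Sigma_2$.

We check (9) for $y^\star$, allowing $\gamma=0$. The critical point on $\mathcal M$ is
$$\big((1-\tfrac\beta4)x_1^2+(\gamma-\tfrac\beta4)x_2^2,\ 2\delta x_1x_2\big).$$
Every nonzero combination of its outputs is an indefinite form of rank two. Each element of $\Sigma_2$ has a nontrivial combination of rank at most one, so (9) holds.

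For the tabulated $f_2$, the residual has zero second output, and its first output is a diagonal form orthogonal to $x_1^2$. First outputs in $\mathfrak gf_2$ are multiples of $x_1$. So the residual is orthogonal to $\mathfrak gf_2$, and the two definitions of $f_2$ agree.

Now apply Lemma 9 with $k=1$ at $y^{(2)}$, where $U_1=4\delta a_2w_1w_2$ and $\ell_1=2\delta^2$. For nearby tasks, at time $t'$ the weights are bounded and $L\le l':=2\delta^2-c\rho^3/4$. By Lemma 11 and compactness, $\mu$ has no zero on $\Sigma_2\cap\{\bar\ell_2\le L\le l'\}$ for nearby tasks.

Lemma 7 thus brings the loss to $\ell_2+\eta$ in time $O(1)$, with weights $O(1)$. Letting $\eta\to0$ slowly, the flow arrives at plateau 2 with $\alpha|\Theta(t_2)|^8\to0$.

### D.3 The pair grows on the second plateau

At $y^{(3)}$ we have $p=q/4$. The positive critical values of $U_2$ are $U_2^*$ and $U_2^*/4$. The maximizers are nondegenerate, and their outputs are positive multiples of $h$. So Lemma 9 applies with $k=2$.

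For $\tau\in(\tau_2,\tau_3)$, the pair's output $g$ converges to $f_2$ uniformly on $[t_2,\tau/\alpha]$. Since $f_2$ is not a two-neuron function, $R\to\infty$ uniformly there. Lemma 8 and (2) give
$$\frac d{dt}\Psi^4\to s_2:=-48\langle r_2,\nu(f_2)\rangle,\qquad \alpha\Psi^4(\tau/\alpha)\to s_2(\tau-\tau_2).\tag{10}$$
By (8), this is the value of $s_2$ stated for $y^\star$. It is positive for all tasks near $y^{(3)}$.

### D.4 The third drop leaves the pair frozen

*Local geometry.* For $f=y^{(3)}+z(x_2^2,0)$, the space $\mathfrak gf$ is spanned by either output of $f$ placed in either slot, together with
$$(x_3\lambda,0),\qquad(x_1\lambda,\delta x_2\lambda),\qquad(zx_2\lambda,\delta x_1\lambda)$$
for all linear forms $\lambda$. Taking $\lambda=x_3,x_1,x_2$ in turn shows that it is the span of $z(x_2^2,0)$ and the other eleven monomials.

It follows that $T_{y^{(2)}}\mathcal M+T_h\Sigma_1=\mathcal V$, since this sum contains $\mathfrak gy^{(3)}$ and $(x_2^2,0)$. The two dimensions are $8$ and $4$. So addition maps a neighborhood $\mathcal O$ of $(y^{(2)},h)$ in $\mathcal M\times\Sigma_1$ diffeomorphically onto a small ball $\mathcal B$ around $y^{(3)}$. Let $\mathcal H\subset\mathcal B$ be the image of $\mathcal O\cap(\mathcal T\times\Sigma_1)$. It is a hypersurface, locally invariant under $G$.

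By the same span computation, every point of a sufficiently small $\mathcal B$ is the image of some $y^{(3)}+z(x_2^2,0)$ under a group element near the identity. If $z=0$, the point lies in $\mathcal H$. If $z\ne0$, its orbit is open. Hence $\mathcal H$ lies in the orbit of $y^{(3)}$, and
$$\mathfrak gf=T_f\mathcal H\ \text{ on }\mathcal H,\qquad \mathfrak gf=\mathcal V\ \text{ on }\mathcal B\setminus\mathcal H.\tag{11}$$

Apply (N) to $\mathcal H$. Choose $\bar\ell_3$ so that, for nearby tasks, $2\bar\ell_3<\ell_2$ and $\{L\le2\bar\ell_3\}\subset\mathcal B$. Call the critical point $f_3$, and write $f_3=g_3+h_3$ with $(g_3,h_3)\in\mathcal O$. Restrict to tasks with $2\ell_3\le\bar\ell_3$. By (11), the only zeros of $\mu$ in $\{L\le\bar\ell_3\}$ are $f_3$ and $y$.

For $y^\star$, the tabulated $f_3$ lies in $\mathcal H$. Its residual is orthogonal to every monomial except $(x_2^2,0)$, and hence to $\mathfrak gf_3$. So it is this critical point, and $g_3=(A'x_1^2,2\delta x_1x_2)$.

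*The pair becomes a linear model.* Let $t'$ be the time from Lemma 9 with $k=2$, and fix $T$. From $t_2$ to $t'+T$, neuron 3 is bounded by (F2), so $g$ is bounded. By Lemma 8, $\frac d{dt}\Psi^4=O(1)$ whenever $R$ is large. Letting $\tau\uparrow\tau_3$ in (10) gives
$$\alpha\Psi^4\to s_2(\tau_3-\tau_2)>0\tag{12}$$
uniformly on $[t'-\log(1/\alpha),\,t'+T]$. On this interval $R$ is of order $\alpha^{-1/8}$, so (F2) shows that $X/|X|$ moves by $o(1)$.

At the left endpoint, part 3 of Lemma 9 gives $\theta_3\to0$, and so $g\to f_2$. By Lemma 8, $X/|X|$ therefore converges on the whole interval to a direction $\bar X$ associated with $f_2$.

Let $E$ be the image of $D\phi(\bar X)$, and let $P$ project onto $E^\perp$. The subspace $E$ depends continuously on the task, and $f_2\in E\subset\mathcal T$. Minimality of $f_2$ gives $Py=r_2$.

Lemma 8 gives $Pg\to0$ uniformly on $[t'-T,t'+T]$. By (3),
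$$\dot Y=|X|^2D\phi(X/|X|)^*r+o(1).$$
Since $\int|\dot Y|^2dt=O(1)$ and $|X|\to\infty$, we get $(I-P)r\to0$ in $L^2$ on this window. Hence
$$r-P\big(y-\phi(\theta_3)\big)\to0\quad\text{in }L^2[t'-T,t'+T].\tag{13}$$
By (F2) and Arzelà–Ascoli, $\theta_3(t'+\cdot)$ has locally uniform limits. By (13) and Lemma 9, each limit is an escape orbit.

*Arrival.* At the base task $y^{(2)}\in E$, so $Py=Ph$ and Lemma 10 applies. Together with (13), it gives a time $t'+O(1)$ at which $\phi(\theta_3)-h$ and $r$ are as small as we wish, provided the task is close enough to $y^{(3)}$. At that time $(g,\phi(\theta_3))\in\mathcal O$ and $L\le\bar\ell_3$.

As long as the other neurons are $O(\alpha)$, the sum $g+\phi(\theta_3)$ stays in the compact set $\{L\le2\bar\ell_3\}\subset\mathcal B$. By continuity, $(g,\phi(\theta_3))$ stays in a compact subset of $\mathcal O$.

Lemma 7 now brings the loss to $\ell_3+\eta$ in time $O(\alpha^{-1/4})$. Letting $\eta\to0$ slowly, the flow arrives at plateau 3. Since $g$ has remained bounded, (12) still holds at $t_3$.

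### D.5 The pair shrinks and causes the fourth drop

Set $s_3=-48\langle r_3,\nu(g_3)\rangle$. By (8), this is the value stated for $y^\star$. Assume that $s_3<0$, so that $\ell_3>0$. Define $\tau_4$ by the first expression in (4), and assume that $\tau_4<\tau_{\rm act}$.

Fix $\tau^+\in(\tau_4,\tau_{\rm act})$. Choose $M$ larger than all $|\vartheta_i|$, $i>3$, on $[\tau_3,\tau^+]$. Consider times $t\in[t_3,\tau^+/\alpha]$ before any dormant neuron reaches norm $M\alpha$.

Along any sequence of such times with $R\to\infty$, Lemma 8 gives $\operatorname{dist}(f,\mathcal H)\to0$. Since $L\le\ell_3+o(1)$, it follows that
$$f\to f_3,\qquad g\to g_3,\qquad \frac d{dt}\Psi^4\to s_3.\tag{14}$$
Consequently there is a constant $R_0$ such that, for small $\alpha$, we have $\Psi\asymp R^2$ and $\frac d{dt}\Psi^4\le s_3/2$ at all these times with $R\ge R_0$.

Let $\bar t$ be the first time after $t_3$ at which $R=R_0$, or $\alpha t=\tau^+$, or a dormant neuron reaches norm $M\alpha$. Integrating backward from $\bar t$ shows that $R\to\infty$ uniformly on $[t_3,\bar t-\alpha^{-1/2}]$. So (14) holds uniformly there.

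The dormant neurons therefore track the $\vartheta_i$ and do not reach $M\alpha$. Moreover, on $[t_3,\bar t]$,
$$\alpha\Psi^4(t)=|s_3|(\tau_4-\alpha t)+o(1).\tag{15}$$
This excludes $\alpha\bar t=\tau^+$. Hence $R(\bar t)=R_0$ and $\alpha\bar t\to\tau_4$.

The weights are bounded at $\bar t$. Let $\Theta_\infty$ be a limit of $\Theta(\bar t)$, so that $\mathcal L(\Theta_\infty)\le\ell_3$. It does not compute $f_3$. If it did, its first two neurons would compute $g_3$, which is not a two-neuron function.

So either $\mathcal L(\Theta_\infty)<\ell_3$, or $\mu>0$ there and $\Theta_\infty$ is not critical. In both cases, the loss at time $\bar t+1$ is at most $\ell_3-\varepsilon$ for some fixed $\varepsilon>0$.

The compact set $\{L\le\ell_3-\varepsilon\}$ is disjoint from $\mathcal H$. By (11), $\mu\ge c\sqrt L$ on it. The first inequality in (6) now bounds $|\Theta|$ for all later times. The second gives exponential decay of $L$, uniformly in $\alpha$. Thus $\int_{\bar t}^\infty\|r\|\,dt=O(1)$, and (F3) keeps the dormant neurons $O(\alpha)$ forever.

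### D.6 Proofs of Theorems 4 and 6

For $y^\star$ we have $s_3<0$, and Lemma 3 gives $\tau_4<\tau_{\rm act}$. Part 1 of Theorem 4 follows from Lemma 9, (14) and the final exponential decay. Part 3 follows from (10), (12), (15) and the final bound on $|\Theta|$, because $|\theta_1|^2\sim|\theta_2|^2\sim\Psi$ while the pair is frozen.

The upper bounds in part 2 have been proved. For the lower bounds, delete one of the $k$ active neurons. The remaining function is within $o(1)$ of $\Sigma_{k-1}$, so its loss is at least $\ell_{k-1}-o(1)$. The actual loss is at most $\ell_k+o(1)$, and $\ell_k<\ell_{k-1}$. The deleted neuron is therefore bounded away from zero.

For part 4, a critical point with loss in $(0,2\ell_3]$ has $\mu=0$, so it computes $f_3$. Change coordinates by an element of $G$ so that $f_3=y^{(3)}$. The nonzero functional $\langle r_3,\cdot\rangle$ vanishes on $\mathfrak gf_3$, so in these coordinates $U_3$ is a nonzero multiple of $a_1w_2^2$. Criticality forces $w_2=0$ for every neuron. The network then does not depend on $x_2$, whereas $y^{(3)}$ does. This contradiction proves Theorem 4.

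Sections D.1–D.5 and the preceding arguments apply to every task in a neighborhood of $y^{(3)}$, provided $\Theta_0$ is regular, $s_3<0$ and $\tau_4<\tau_{\rm act}$. The functions $f_k$ and the slopes $s_k$ are continuous in the task. By Section B.1, the three conditions are therefore jointly open in the task and $\Theta_0$. They hold on $\{y^\star\}\times\mathcal K$, so compactness of $\mathcal K$ proves Theorem 6. ∎
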